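# Irreducibility of the Cayley Model on Virtual Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the generalized Cayley model on virtual permutations, with identically distributed sufficient statistics, defines an irreducible representation of $\mathbb S_\infty\times\mathbb S_\infty$. In this model, each new item joins an existing cycle with a fixed probability $q$. We show that the representation is irreducible if and only if $q<1/\sqrt8$, and that the irreducible representations so obtained are pairwise inequivalent. To prove this, we identify the commutant with the bounded harmonic functions of a growth process on Young diagrams. Below the threshold, an exact transport formula for differences of harmonic functions shows that they are constant. At and above the threshold, we construct a nontrivial tail event. The threshold is the point of critical damping of a nonlinear oscillator.

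## 1. Introduction

Orbanz [14, Sec. 7.2] constructs a conjugate nonparametric Bayesian model as a projective limit of the Cayley models of Fligner and Verducci [4]. Its sample space is the space $\mathfrak S=\varprojlim\mathbb S_n$ of *virtual permutations*. These are the sequences $(\pi_n)$ in which $\pi_{n-1}$ arises from $\pi_n\in\mathbb S_n$ by deleting $n$ from its cycle. Under the sampling distribution, the items act independently. Item $j\ge2$ is inserted at a uniformly chosen position in the existing cycles with probability $q_j\in(0,1)$, and otherwise opens a new cycle. The indicators of these events form the sufficient statistic.

Kerov, Olshanski and Vershik [9] introduced $\mathfrak S$ for harmonic analysis. The group $\mathbb S_\infty\times\mathbb S_\infty$ acts on it by left and right multiplication, and a quasi-invariant measure $P$ defines a unitary representation on $L^2(\mathfrak S,P)$ by
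$$
(T(\gamma)F)(\pi)=\Big(\frac{dP(\pi\gamma)}{dP(\pi)}\Big)^{1/2}F(\pi\gamma).
$$

All of Orbanz's sampling distributions are quasi-invariant, and they connect two opposite cases.

- If $\sum q_j<\infty$, the model pulls back to $\mathbb S_\infty$. Then $T$ is the two-sided regular representation, which is irreducible.
- If $q_j=(j-1)/(t+j-1)$, so that $q_j\to1$, the model is an Ewens measure. Then $T$ is a generalized regular representation of [9], which is highly reducible.

We ask where the change occurs along the path $q_j\equiv q\in(0,1)$, on which the sufficient statistic is an i.i.d. sequence. Write $P_q$ for the measure and $T_q$ for the representation.

### 1.1. Summary of Results

**Theorem 1 (Irreducibility threshold).** *The representation $T_q$ is irreducible if and only if $q<q_c:=1/\sqrt8$. The representations $T_q$, $0<q<q_c$, are pairwise inequivalent.*

By Kakutani's theorem, the result also covers every model with $\sum_j(q_j-q)^2<\infty$. The proof has three parts.

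1. The commutant of $T_q$ corresponds to the bounded harmonic functions of a Markov chain on Young diagrams (Proposition 1).
2. If $q\ge q_c$, the tail of this chain can distinguish a nearly square initial diagram from its transpose (Proposition 2).
3. If $q<q_c$, all bounded harmonic functions are constant (Proposition 3).

### 1.2. Related Work

The closest work is [9], which treats Ewens measures. In the notation below, these have constant $z_n$, whereas our $z_n$ is proportional to $\sqrt n$. Proposition 1 adapts the description of the commutant in [9, §5] and is not the new part of the argument. The later work of Neretin [12] on polymorphisms, of Strahov [15] on wreath products, and of Borodin and Olshanski [2] on Markov dynamics also keeps $z$ fixed. Irreducibility criteria for quasi-regular representations of infinite-dimensional matrix groups are developed by Kosyak [10]. We know of no earlier result on the irreducibility of any $T_q$.

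The proofs draw on several known ideas. Kerov [8] described Plancherel growth by a Burgers equation. Following a Cauchy transform along complex characteristics is a standard method for Dyson Brownian motion [6]. Section 4 uses a discrete analogue of the Helffer–Sjöstrand representation [5], a Bochner-type computation (cf. [1, 3]), and Nash's idea [11] of controlling an $L^2$ norm by a Dirichlet form and an $L^1$ norm.

### 1.3. Outline

Section 2 derives the Markov chain. Sections 3 and 4 treat the two phases. The proofs of three auxiliary lemmas are given in the appendices.

### 1.4. Notation and Assumptions

Throughout,
$$
\zeta=\sqrt{(1-q)/q},\qquad z_n=\zeta\sqrt n,\qquad Q_n(c)=(z_n+c)^2,\qquad Z_n=z_n^2+n=n/q .
$$
The content of a box is its column index minus its row index, and $\lambda+c$ is the diagram $\lambda$ with a box of content $c$ added. Chains are indexed by the size of the diagram, and $\mathbb E_n$ denotes conditioning on the past up to size $n$. We write $\phi[a,b,c]$ for the second divided difference of $\phi$. Constants $C$ may change from line to line.

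## 2. Reduction to a Growth Process

### 2.1. Transition Measures

We use the following facts from [7]. Let $|\lambda|=n$, and let $x_i$ and $y_i$ be the contents of its addable and removable boxes. The weights
$$
\mu_\lambda(c)=\frac{\dim(\lambda+c)}{(n+1)\dim\lambda}\ge\frac1{n+1},\qquad c\in\{x_i\},
$$
form a probability measure with mean $0$ and variance $n$. Its Cauchy transform satisfies
$$
G_\lambda(u):=\int\frac{\mu_\lambda(dc)}{u-c}=\frac{\prod(u-y_i)}{\prod(u-x_i)},\qquad
G_{\lambda+b}(u)=G_\lambda(u)\Big(1+\frac1{(u-b)^2-1}\Big).\tag{2.1}
$$
Comparing residues gives $\mu_{\lambda+b}(b)=0$ and
$$
\mu_\lambda(c)=\big(1-(c-b)^{-2}\big)\mu_{\lambda+b}(c)\quad(c\ne b),\tag{2.2}
$$
$$
\int\phi\,d\mu_{\lambda+b}-\int\phi\,d\mu_\lambda=\int\phi[c,b-1,b+1]\,\mu_\lambda(dc).\tag{2.3}
$$

### 2.2. The Commutant

The *growth process* $(\lambda_n)$ moves from a diagram $\lambda$ of size $n\ge1$ to $\lambda+c$ with probability
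$$
p(\lambda,c)=Q_n(c)\mu_\lambda(c)/Z_n .
$$
A function $h$ on the set of all nonempty diagrams is *harmonic* if $h(\lambda)=\sum_cp(\lambda,c)h(\lambda+c)$.

**Proposition 1 (Commutant).** *The commutant of $T_q$ is linearly isomorphic to the space of bounded harmonic functions. Scalars correspond to constants.*

*Proof.* Given $\pi_n$, the permutation $\pi_{n+1}$ equals $\pi_n$ with probability $1-q$, and equals each $\pi_n\cdot(i,n+1)$, $i\le n$, with probability $q/n$. This rule is equivariant under $\mathbb S_n\times\mathbb S_n$. Hence $P_q$ is quasi-invariant, and the Radon–Nikodym derivatives of this subgroup depend only on $\pi_n$.

The space $H_n$ of functions of $\pi_n$ is therefore invariant under $\mathbb S_n\times\mathbb S_n$. Multiplication by the square root of the marginal probabilities identifies it with the two-sided regular representation $\mathbb C[\mathbb S_n]=\bigoplus_{|\lambda|=n}H_\lambda$. The summands are irreducible and pairwise inequivalent. The inclusion $H_n\subset H_{n+1}$ becomes
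$$
F\mapsto Z_n^{-1/2}F\cdot\Big(z_n+\sum_{i\le n}(i,n+1)\Big).
$$

Let $e_\lambda$ denote the central idempotents. The Jucys–Murphy element $\sum_i(i,n+1)$ acts on $e_\lambda e_{\lambda+c}$ as the scalar $c$ [13]. For $F\in H_\lambda$, the Plancherel formula and the branching rule give $\|Fe_{\lambda+c}\|^2=\mu_\lambda(c)\|F\|^2$. The component of $F$ in $H_{\lambda+c}$ thus has squared norm $p(\lambda,c)\|F\|^2$.

By Schur's lemma, the compression of a commuting operator to $H_n$ acts on $H_\lambda$ as a scalar $h(\lambda)$. Consistency of successive compressions is exactly harmonicity of $h$. Conversely, a bounded harmonic function defines a bounded invariant sesquilinear form on the dense subspace $\bigcup H_n$, and hence a commuting operator. ∎

## 3. The Reducible Phase

In this section, $q\ge q_c$.

### 3.1. Characteristics

Fix an initial size $N$, and put $\tau_n=q\log(n/N)$ and $z(\tau)=\zeta\sqrt N e^{\tau/2q}$, so that $z(\tau_n)=z_n$. Formula (2.1) suggests the equation $\partial_\tau\log G=1-\partial_u((u+z)^2G)$. We use only its characteristic system
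$$
\dot u=v:=X^2g,\qquad \dot g=g(1-2Xg),\qquad X:=u+z,\tag{3.1}
$$
with initial values $u(0)=\sqrt N\,w$ and $g(0)=N^{-1/2}w/(w^2-1)$, which correspond to a square diagram. Dots denote derivatives in $\tau$, and primes on $u$ and $v$ denote derivatives in $w$. Note that $\dot v=v+2\dot zXg$.

**Lemma 1 (Proof: App. A).** *There are an open disc $D\subset\{\operatorname{Im}w>0,\ |w|>2\}$, a constant $\kappa<1$, and positive functions $x(\tau),\eta(\tau)$ with the following properties. The solution of (3.1) exists for all $\tau\ge0$ and is holomorphic in $w\in D$. Uniformly in $N$, $\tau$ and $w$,*
$$
|X|\asymp|g|^{-1}\asymp x,\qquad |u'|\asymp\operatorname{Im}u\asymp\eta,\qquad |v'|+|\dot v'|+|\operatorname{Im}v|+|\operatorname{Im}\dot v|\lesssim\eta,
$$
$$
z+\eta\lesssim x\lesssim\sqrt N\,e^{\kappa\tau/q},\qquad \Lambda:=\eta^2/x\gtrsim\sqrt N\,(1+\tau)^2 .
$$

### 3.2. A Nontrivial Tail Event

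**Proposition 2 (Reducibility).** *If $q\ge q_c$, there is a nonconstant bounded harmonic function.*

*Proof.* A subscript $n$ means evaluation at $\tau_n$, and is omitted when no confusion can arise. Define holomorphic functions on $D$ by
$$
e_n=G_{\lambda_n}(u_n)/g_n-1,\qquad M_n=u_n'e_n .
$$
We show that $M_n$ stays close to $M_N$.

Start the process from a rectangle with side lengths $L$ and $L+K$, in either orientation, so that $N=L(L+K)$. We fix a large $K$ and let $L\to\infty$. Constants below do not depend on $K$ or $L$, provided $L$ is large given $K$. Since $1/G_{\lambda_N}(u)=u-N/(u\mp K)$,
$$
M_N(w)=\pm\frac K{w^3-w}+o(1).\tag{3.2}
$$

Let $D$ have centre $w_0$ and radius $r$. Let $D_0,D_1,D_2$ be the concentric closed discs of radii $r/16$, $r/12$, $r/8$. Let $N^*$ be the first $n$ with $\sup_{D_1}|M_n|>K$. In Steps 1–3, $n<N^*$.

*Step 1: a priori bounds.* Put
$$
V(u)=Q_n(u)G_{\lambda_n}(u)=u+2z_n+\int\frac{Q_n(c)}{u-c}\mu_{\lambda_n}(dc).
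$$
Then $V(u_n)=v(1+e)$, and
$$
I(u):=\int\frac{Q_n(c)}{|u-c|^2}\mu_{\lambda_n}(dc)=1-\frac{\operatorname{Im}V(u)}{\operatorname{Im}u}.
$$
On $D_1$ we have $|ve|\lesssim\eta K/\Lambda$, so $I(u_n(w_0))\le C$. For real $c$, the distances $|u_n(w)-c|$, $w\in D$, are mutually comparable by Lemma 1. Hence, within distance $1$ of $u_n(D)$,
$$
I\le C,\qquad |V'|\le C,\qquad |V''|\le C/\eta .
$$

The holomorphic function
$$
\delta_n:=(ve)'/u'=V'(u_n)-v'/u'
$$
is therefore bounded on $D$. Integrating it from $w_0$ gives $|e|\lesssim\eta/x\lesssim1$ on $D$. Cauchy's estimate gives $|\delta_n|\lesssim K/\Lambda$ on $D_0$. By Hadamard's three-circles theorem and another integration,
$$
|\delta_n|+|ve|/\eta\lesssim(K/\Lambda_n)^{3/4}\quad\text{on }D_2 .\tag{3.3}
$$
Lemma 1 also gives
$$
\sum_{n\ge N}n^{-1}\Lambda_n^{-3/4}\lesssim N^{-3/8}.\tag{3.4}
$$

*Step 2: drift.* Let $\Delta=1/Z_n$. By Taylor's formula,
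$$
u_{n+1}=u+v\Delta+O(x/n^2),
$$
$$
\frac{g_{n+1}}g=1+(1-2Xg)\Delta+O(n^{-2}),\qquad \frac{u'_{n+1}}{u'}=1+\frac{v'}{u'}\Delta+O(n^{-2}).
$$
Write $G=G_{\lambda_n}=V/Q_n$. Step 1 gives $|G'|\lesssim x^{-2}$ and $|G''|\lesssim x^{-2}\eta^{-1}$ between $u_n$ and $u_{n+1}$. If $b$ is the next content and $\xi=((u_{n+1}-b)^2-1)^{-1}$, then
$$
\mathbb E_n\xi=\Delta\Big(1-V'(u)+O\big(\eta^{-2}+x/(n\eta)\big)\Big).
$$

By (2.1), $1+e_{n+1}=G(u_{n+1})(1+\xi)/g_{n+1}$. The coefficient of $\Delta$ in its conditional mean is
$$
X^2G'+(1+e)(2Xg-V')=-eV',
$$
and the remainder is $O(x/(\eta n^2)+1/(\eta^2n))$. Multiplying by $u'_{n+1}$ yields
$$
\mathbb E_nM_{n+1}-M_n=-\Delta\,\delta_nM_n+O\big(x/n^2+1/(\eta n)\big).
$$
We have $x\lesssim\sqrt N(n/N)^\kappa$ and $\eta\gtrsim n^{1/4}$. Together with (3.3) and (3.4), this shows that the absolute drifts before $N^*$ sum to $o(1)$, uniformly on $D_1$.

*Step 3: variance.* On $D_2$, the conditional variance of $M_{n+1}$ is at most $C/n$ times
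$$
\begin{aligned}
2(\operatorname{Im}u)^2\int\frac{Q_n(c)}{|u-c|^4}\mu_{\lambda_n}(dc)
&=\operatorname{Re}V'(u)-\frac{\operatorname{Im}V(u)}{\operatorname{Im}u}\\
&=\frac d{d\tau}\log\frac{|u'|}{\operatorname{Im}u}+O\big((K/\Lambda)^{3/4}\big).
\end{aligned}
$$
By Lemma 1, the logarithm and its first two $\tau$-derivatives are bounded. The sum over $n$ therefore telescopes up to summable errors, and the conditional variances before $N^*$ sum to at most $C$.

Let $\mathcal M_n$ be the martingale part of $M_{n\wedge N^*}-M_N$. It is holomorphic in $w$. Doob's inequality on $\partial D_2$ and Cauchy's formula give
$$
\mathbb E\sup_n\sup_{D_1}|\mathcal M_n|^2\le C .
$$

*Step 4: conclusion.* With probability at least $1-C/K^2$, we have $|\mathcal M_n|\le K/(4|w_0^3-w_0|)$ on $D_1$ for all $n$. On this event, (3.2) and Step 2 imply that $N^*=\infty$, and that $\operatorname{Re}\big((w_0^3-w_0)M_n(w_0)\big)$ keeps its initial sign forever.

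The quantity $M_n(w_0)$ is the same function of $\lambda_n$ for both orientations. Let $h(\lambda)$ be the probability, starting from $\lambda$, that this sign is eventually positive. Then $h$ is bounded and harmonic. For large $K$, it differs on the two rectangles. ∎

## 4. The Irreducible Phase

In this section, $q<q_c$. We also need the *shifted process* $(\nu_n)$, which adds content $c$ with probability
$$
\frac{r_n(c)}{Z_{n+1}-1},\qquad r_n:=Q_{n+1}\,\mu_{\nu_n}.
$$

### 4.1. Limit Shape and First Column

Let $m_k(n)$ be $n^{-k/2}$ times the $k$th moment of the transition measure at size $n$.

**Lemma 2 (Proof: App. B).** *There is a compactly supported probability measure $\mu$, with moments $m_k$, such that $\|m_k(n)-m_k\|_{L^p}=O(n^{-1/2})$ for either process, every initial diagram, and all $k,p<\infty$. Moreover, $m_3=8\sqrt{q(1-q)}/(3-4q)$. On the upper half-plane, the Cauchy transform $g$ of $\mu$ satisfies*
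$$
v\,g'=g\Big(\tfrac12+q-2q(y+\zeta)g\Big),\qquad v(y):=q(y+\zeta)^2g(y)-\tfrac y2 .\tag{4.1}
$$

Let $\ell(\lambda)$ be the number of rows of $\lambda$, and put $d(\lambda)=z_{|\lambda|}-\ell(\lambda)$. Every addable content satisfies $z_{|\lambda|}+c\ge d(\lambda)$. Call $\lambda$ *safe* if $d(\lambda)\ge|\lambda|^{1/5}$.

**Lemma 3 (Proof: App. B).**

1. *Start the shifted process at a safe diagram of sufficiently large size, and let $N^*$ be the first $n$ with $d(\nu_n)<2$. Then $\mathbb P(N^*=n)\le Cn\exp(-n^{1/5})$, uniformly in the initial diagram.*
2. *From every initial diagram, the growth process is almost surely safe infinitely often.*

### 4.2. Construction of a Weight

Put $\sigma(dc)=q(c+\zeta)^2\mu(dc)$ and $S(y)=\int(y-c)^{-2}\sigma(dc)\in(0,\infty]$ for real $y$. Where $S(y)<\infty$, the function $v$ has the vertical boundary value
$$
v(y)=q(y+2\zeta)+\int\frac{\sigma(dc)}{y-c}-\frac y2 .\tag{4.2}
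$$
The next lemma is the only step of this section that needs the exact value of $q_c$.

**Lemma 4 (No stationary point).** *If $y\in\mathbb R$ and $S(y)<\infty$, then $v(y)\ne0$.*

*Proof.* By (4.2), $v(-\zeta)=\zeta/2$. Suppose that $X:=y+\zeta\ne0$ and $v(y)=0$. By dominated convergence, $g$ and $g'$ have finite real limits along $y+i\varepsilon$, and $g'(y)<0$. The limit of $v'$ is $q-S(y)-\frac12<0$.

Both sides of (4.1) vanish at $y$. Dividing (4.1) at $y+i\varepsilon$ by $i\varepsilon$ and passing to the limit gives
$$
v'g'=g'\big(\tfrac12+q-2qXg\big)-2qg(g+Xg').
$$
If $g(y)=0$, this forces $v'(y)=\frac12+q>0$, a contradiction.

Hence $g(y)\ne0$, and (4.1) gives $Y:=Xg=\frac12+\frac1{4q}$. For the real number $s=X^2g'$, we then have $v'=q(1+s)$, and the last display becomes
$$
s^2+(1+2Y)s+2Y^2=0 .
$$
A real root requires $1+2Y\ge\sqrt8\,Y$, which is equivalent to $q\ge1/\sqrt8$. ∎

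For a weight $\omega$, put $\phi(y)=q(y+\zeta)^2\omega(y)$. For a probability measure $\tilde\mu$, define
$$
\mathcal E_\varepsilon(y,\tilde\mu)=\int\Big(\phi[c,y,y]-\frac{q(c+\zeta)^2(\omega(y)+\omega(c))}{(y-c)^2+\varepsilon}\Big)\tilde\mu(dc)-\frac y2\omega'(y).
$$

**Lemma 5 (Weight).** *There are $\varepsilon,\delta>0$, an integer $k_0\ge6$, and a smooth $\omega>0$, proportional to $|y|^3$ near each of $\pm\infty$, such that*
$$
\mathcal E_\varepsilon(y,\tilde\mu)\le-\delta\,\omega(y)\quad\text{for all }y\in\mathbb R
$$
*whenever the first $k_0$ moments of $\tilde\mu$ are within $1/k_0$ of those of $\mu$.*

*Proof.* Leibniz's rule gives
$$
\phi[c,y,y]=q\omega(y)+q(y+c+2\zeta)\omega'(y)+q(c+\zeta)^2\omega[c,y,y].
$$
Put $\beta=\omega'/\omega$. It follows that, as $\varepsilon\downarrow0$,
$$
\mathcal E_\varepsilon(y,\mu)/\omega(y)\ \downarrow\ q-2S(y)+\beta(y)v(y),\tag{4.3}
$$
where the limit is $-\infty$ if $S(y)=\infty$.

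By Lemma 4, at each $y$ some constant $\beta$ makes this limit negative. The same constant works near $y$, by Fatou's lemma applied to $2(y-c)^{-2}-\beta(y-c)^{-1}\ge-\beta^2/8$. For large $|y|$, the choice $\beta=3/y$ works, because the limit then tends to $4q-\frac32<0$. The condition is convex in $\beta$. A partition of unity therefore yields a smooth $\beta$ that works everywhere and equals $3/y$ for large $|y|$. Take $\omega=\exp\int\beta$.

We have $|\phi[c,y,y]|\le C(\omega(y)+\omega(c))$. Also $\phi[c,y,y]/\omega(y)\to4q$ as $|y|\to\infty$, locally uniformly in $c$. Dropping the negative term in the integrand shows that
$$
\limsup_{|y|\to\infty}\mathcal E_\varepsilon(y,\tilde\mu)/\omega(y)\le4q-\tfrac32,
$$
uniformly in $\varepsilon$ and in measures with bounded fourth moment.

On the remaining compact interval, (4.3) is a decreasing limit of continuous functions. By compactness, one $\varepsilon$ makes $\mathcal E_\varepsilon(\cdot,\mu)$ strictly negative there. Finally, $\mu$ has compact support, so convergence of moments to those of $\mu$ implies weak convergence, with polynomials uniformly integrable. It therefore implies uniform convergence of $\mathcal E_\varepsilon$ on this interval, which provides $k_0$. ∎

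### 4.3. Transport of Differences

**Proposition 3 (Irreducibility).** *If $q<q_c$, every bounded harmonic function is constant.*

*Proof.* Let $h$ be real and harmonic, with $|h|\le1$. Let $\nu$ be safe of large size $N$, with addable contents $c_1,c_2$. We first prove, uniformly in $\nu$, that
$$
|h(\nu+c_1)-h(\nu+c_2)|\le CN^{-4}.\tag{4.4}
$$
Run the shifted process from $\nu$ until the time $N^*$ of Lemma 3. Up to and including this time, $d(\nu_n)\ge1$, so $r_n$ is positive at all addable contents.

*Step 1: an exact martingale.* We define functions $j_n=r_nf_n$ on the addable contents, starting from $j_N=\mathbf 1_{c_1}-\mathbf 1_{c_2}$. For $n<N^*$, drop the index $n$ and write $Z=Z_{n+1}$. If $b$ is the next content, put
$$
r^b=Q_{n+1}\mu_{\nu_n+b},\qquad f^b(c)=\Big(1-\frac1{(c-b)^2}\Big)f(c)+\frac{f(b)}{(c-b)^2},
$$
$$
j_{n+1}=r^b\big(f^b-f(b)/Z\big).
$$
At the new contents $c=b\pm1$, the coefficient of $f(c)$ is zero. By (2.2),
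$$
r^bf^b=j+f(b)(r^b-r).\tag{4.5}
$$
Since $\sum r=Z-1$ and $\sum r^b=Z$, induction gives $\sum j_n=0$. In particular, $\mathbb E_nf(b)=0$.

Let $A_n=\sum_cj_n(c)h(\nu_n+c)$. Exchanging $b$ and $c$ in the terms $r(b)j(c)$ with $b\neq c$, we obtain from (4.5) and harmonicity
$$
\sum_{b,c}r(b)r^b(c)f^b(c)\,h(\nu_n+b+c)=\sum_{b,c}j(b)r^b(c)\,h(\nu_n+b+c)=ZA_n .
$$
The term $-f(b)/Z$ contributes $-A_n$ to the corresponding sum. Dividing by $Z-1$ gives $\mathbb E_nA_{n+1}=A_n$.

The value $f^b(c)$ is an average of values of $f$, and $Q_{n+1}\le Q_{n+2}$ at all contents involved. Hence $\max|f_{n+1}|\le(1+1/Z)\max|f_n|$. Since $\max|f_N|\le N+1$, we get
$$
\max|f_n|\le n+1,\qquad \|j_n\|_1\le Cn^2\qquad(n\le N^*).\tag{4.6}
$$

*Step 2: energy.* With $\omega$ from Lemma 5, define
$$
W_n=\sum_c\omega(c/\sqrt n)\,r_n(c)f_n(c)^2 .
$$
Put $y_c=c/\sqrt{n+1}$ and $\psi(c)=\omega(y_c)$. Let $\tilde\mu$ be the image of $\mu_{\nu_n}$ under $c\mapsto y_c$. Suppose that $n$ is large and that $\tilde\mu$ satisfies the moment condition of Lemma 5. We have
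$$
W_{n+1}\le\sum\psi\,r^b\big(f^b-f(b)/Z\big)^2 .
$$

Put $\Gamma_b=\sum\psi(r^b-r)$. By (2.3), and because $|\phi'''|\le C\omega$,
$$
q\Gamma_b=\int\phi[c,y_b,y_b]\,\tilde\mu(dc)+O(n^{-1/2})\psi(b)=O(\psi(b)).
$$
Also $\sum\psi r\le Cn$. By (4.5), $\sum\psi r^bf^b=\sum\psi j+f(b)\Gamma_b$. Since $\mathbb E_nf(b)=0$, the terms involving $f(b)/Z$ contribute $O(W_n/n^2)$ in conditional mean.

The main term satisfies an exact identity, which follows from (2.2):
$$
\sum\psi\,r^b(f^b)^2=\sum\psi\,rf^2+f(b)^2\Gamma_b-\sum_{c\ne b}\psi(c)r(c)\frac{(f(b)-f(c))^2}{(b-c)^2}.
$$
Increase the last denominator by $\varepsilon(n+1)$, average over $b$, and expand the square. Use also
$$
\omega(b/\sqrt n)=\psi(b)+\frac{y_b}{2n}\omega'(y_b)+O(n^{-2})\psi(b).
$$
The result is
$$
\mathbb E_nW_{n+1}\le W_n+\frac1{n+1-q}\sum_br(b)f(b)^2\big(\mathcal E_\varepsilon(y_b,\tilde\mu)+o(1)\psi(b)\big)+\frac C{n^2}\|j\|_1\sum\psi|j| .
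$$
By Cauchy–Schwarz, $\sum\psi|j|\le C\sqrt{nW_n}$. Lemma 5 and Young's inequality now give
$$
\mathbb E_nW_{n+1}\le W_n+Cn^{-2}\|j_n\|_1^2 .\tag{4.7}
$$

By Lemma 2, the moment condition fails with probability $O(n^{-7})$. By (4.6), always $W_{n+1}\le Cn^5$. The exceptional event therefore contributes $O(n^{-2})$ in expectation.

*Step 3: total variation.* Put $\alpha_N=0$ and $\alpha_{n+1}=\alpha_n-f(b)$. This is a martingale with $\mathbb E_n\alpha_{n+1}^2\le\alpha_n^2+CW_n/n$. Let $\tilde f=f-\alpha_n/(Z-1)$ and $J_n=\sum r|\tilde f|$. Then
$$
r_{n+1}\tilde f_{n+1}=r^b\tilde f^{\,b}+\alpha_{n+1}\Big(\frac{r^b}Z-\frac{r_{n+1}}{Z_{n+2}-1}\Big)+\frac{\alpha_nr^b}{Z(Z-1)} .
$$
The difference in parentheses has $\ell^1$ norm $O(1/n)$. Applying (4.5) to $|\tilde f|$ gives
$$
J_{n+1}\le J_n+(1+C/n)|\tilde f(b)|+C|\alpha_n|/n .
$$
Here $\mathbb E_n|\tilde f(b)|\le qJ_n/n$ and $\mathbb E_n\tilde f(b)^2\le CW_n/n+C\alpha_n^2/n^2$.

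Since $2q<3/4$, we can choose $C_1\ge1$ such that $U_n=J_n^2+C_1\alpha_n^2$ satisfies, for large $n$,
$$
\mathbb E_nU_{n+1}\le\Big(1+\frac3{4n}\Big)U_n+\frac CnW_n,\qquad\|j_n\|_1^2\le2U_n .\tag{4.8}
$$
By (4.7) and (4.8), the sequence $t_n=\mathbb E[W_n+n^{-3/4}U_n;\,N^*>n]$ obeys
$$
t_{n+1}\le(1+Cn^{-5/4})t_n+O(n^{-2}).
$$
It is therefore bounded. The bound may depend on $\nu$.

*Step 4: proof of (4.4).* Let $\bar h_n$ and $s_n^2$ be the conditional mean and variance of $h(\nu_{n+1})$. Harmonicity gives
$$
h(\nu_n)-\bar h_n=Z_n^{-1}\int(Q_n-Q_{n+1})(c)\,\big(h(\nu_n+c)-\bar h_n\big)\mu_{\nu_n}(dc).
$$
Before $N^*$, we have $|Q_n-Q_{n+1}|\le Cn^{-1/2}Q_{n+1}^{1/2}$ at all addable contents. Hence $|h(\nu_n)-\bar h_n|\le Cs_n/n$, and
$$
\mathbb E_nh(\nu_{n+1})^2-h(\nu_n)^2\ge s_n^2/2-C/n^2 .
$$
Summation yields $\sum_n\mathbb E[s_n^2;\,N^*>n]<\infty$.

Since $\sum j_n=0$, Cauchy–Schwarz gives $|A_n|\le C\sqrt{nW_n}\,s_n$. By Step 3, $\liminf_n\mathbb E[|A_n|;\,N^*>n]=0$. Optional stopping, (4.6) and Lemma 3(1) then give
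$$
|A_N|\le\sum_{n\ge N}Cn^3\exp(-n^{1/5})\le CN^{-4},
$$
with a constant independent of $\nu$. This is (4.4).

*Step 5: conclusion.* By harmonicity, (4.4) implies $|h(\nu+c)-h(\nu)|\le CN^{-4}$ for every addable $c$. Moving the last box of the last row of $\nu$ to the first row produces a safe diagram that has a common successor with $\nu$. At most $N$ such moves lead to the one-row diagram $(N)$, so $|h(\nu)-h((N))|\le CN^{-3}$.

The sequence $h((N))$ has summable increments, and hence a limit $h_\infty$. By Lemma 3(2), the bounded martingale $h(\lambda_n)$ converges almost surely to $h_\infty$ from every initial diagram. Thus $h\equiv h_\infty$. ∎

### 4.4. Proof of Theorem 1

Propositions 1–3 give the threshold. For inequivalence, consider the self-adjoint operators
$$
C_n=2n^{-3/2}\sum_{i<j\le n}T_q\big((i,j),\mathrm{id}\big).
$$
The sum of all transpositions acts on $H_\lambda$ as the sum of the contents of $\lambda$. By (2.3), this sum is half the third moment of $\mu_\lambda$. For a unit vector $F\in H_\lambda$, the squared norms of its components in $H_n$ form the law of $\lambda_n$ started from $\lambda$. Lemma 2 therefore gives $C_nF\to m_3F$ on a dense subspace.

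By self-adjointness, two dense subspaces cannot yield different limits. Hence $m_3$ is a unitary invariant, and it is strictly increasing in $q\in(0,q_c)$. ∎

## 5. Discussion

The transition is not one of ergodicity. The orbits of left multiplication are the tail classes of the independent insertion choices, so every $P_q$ is ergodic.

The characteristics suggest what is remembered above the threshold. For $q_c<q<1/2$, linearization places them at distance of order $n^\gamma$ from the point $\zeta\sqrt n\,(1+2q)/(1-2q)$, where
$$
\gamma=\tfrac14\big(1+\sqrt{8q^2-1}\big).
$$
We expect the longest rows to have random limits on this scale, and these limits to parametrize the irreducible components of $T_q$. We have not proved this. We also leave open general sequences $(q_j)$, including draws from the conjugate prior of [14].

## Appendix A. Proof of Lemma 1

The solution for general $N$ is obtained from that for $N=1$ by $(u,g)\mapsto(\sqrt Nu,g/\sqrt N)$, so let $N=1$. Put
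$$
g=\rho^{-2},\qquad m=\frac1{4q},\qquad R=2\sqrt{\dot z}=R(0)e^{m\tau}.
$$
Then $X=\rho\dot\rho+\rho^2/2$, and (3.1) is equivalent to
$$
4\ddot\rho=\rho+R^2/\rho,\qquad\rho(0)=\sqrt{w-1/w},\qquad\dot\rho(0)=\frac{\rho(0)}2+\frac{\zeta+1/w}{\rho(0)} .
$$
The assumption $q\ge q_c$ means $m^2\le\frac12$. Fix a large real $w_*$, so that initially $\rho>R$ and $\dot\rho>\dot R$. Let $w$ range over a small disc about $w_*$.

*Step 1: $\operatorname{Re}\rho>R$ for all $\tau$.* Write $\rho=a+ib$. Then
$$
4\ddot a=(1+R^2/|\rho|^2)a,\qquad4\ddot b=(1-R^2/|\rho|^2)b .
$$
While $a>R$, no blow-up occurs, $4\ddot a\ge a$, and $4|\ddot b|\le|b|$. Comparison of the integral equations gives $|b|\le\epsilon a$, where $\epsilon$ can be made small by shrinking the disc.

If $m^2<\frac12$, then for small $\epsilon$,
$$
4\ddot a\ge a+\frac{R^2}{(1+\epsilon^2)a}\ge\frac{2R}{\sqrt{1+\epsilon^2}}\ge4\ddot R .
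$$
Thus $a-R$ is convex and increasing, and remains positive.

If $m^2=\frac12$, the function $F=\rho-R$ satisfies $\ddot F=F^2/(4\rho)$. At $w_*$, it is therefore positive, increasing and convex. There, $s=\rho/R>1$ solves
$$
\ddot s+\sqrt2\,\dot s+\tfrac14(s-1/s)=0 .
$$
This is damped motion in a strictly convex, coercive potential, so $(s,\dot s)\to(1,0)$. The linearization has the double eigenvalue $-m$. Hence $F=O(e^{m\tau/4})$, $\ddot F$ is integrable, and $\dot F\to c$ for some $c>0$.

Choose $\tau_1$ large. For $w$ sufficiently near $w_*$, continuous dependence gives $\operatorname{Re}F>0$ on $[0,\tau_1]$, together with $|\dot F(\tau_1)-c|<c/4$ and $|F(\tau_1)-c\tau_1|<c\tau_1/4$. After $\tau_1$, as long as $|\dot F-c|<c/2$, we have
$$
|F-c\tau|<c\tau/2,\qquad|\ddot F|\le c^2\tau^2/R .
$$
The integral of the last bound over $[\tau_1,\infty)$ is below $c/4$. These inequalities therefore persist, and $\operatorname{Re}F>0$ for all $\tau$.

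*Step 2: separation.* Let $\tilde\rho$ be the solution for another value $\tilde w$. Put $\theta=\rho-\tilde\rho$ and $\chi=\frac12-\dot\theta/\theta$. Then
$$
\dot\chi=-\chi+\chi^2+\frac{R^2}{4\rho\tilde\rho},\qquad\text{so}\qquad\frac d{d\tau}|\chi|\le\big(\tfrac12-|\chi|\big)^2 .
$$
For large $w_*$, we have $|\chi(0)|\le\frac14$. Hence $|\chi|\le\frac12-\frac1{\tau+4}$, and $|\theta(\tau)|\ge|\theta(0)|(1+\tau/4)$. The same argument with $\tilde\rho=-\rho$ gives $|Xg-1|<\frac12$.

In the identity
$$
u-\tilde u=\theta\,\big(\rho\,Xg+\tilde\rho(1-\chi)\big),
$$
both summands have argument at most $\pi/6+\epsilon$ in absolute value. Thus $w\mapsto u$ is injective. Letting $\tilde w\to w$ gives $|u'|\asymp|\rho\rho'|$ and $|\rho'|\gtrsim1+\tau$.

*Step 3: the bounds.* Put $x=\rho(\tau,w_*)^2$ and $\eta=u'(\tau,w_*)>0$. Pass to a smaller disc about $w_*$, independent of $\tau$. On it, Harnack's inequality for $a$ gives $|\rho|^2\asymp x$, Cauchy's estimate gives $|\rho'|\lesssim|\rho|$, and Koebe's distortion theorem gives $|u'/\eta-1|\le\frac12$.

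It follows that $z+\eta\lesssim x$ and $\eta^2/x\gtrsim(1+\tau)^2$. Differentiating $v=X^2\rho^{-2}$ and $\dot v=v+2\dot zX\rho^{-2}$ gives $|v'|+|\dot v'|\lesssim\eta$. All these functions are real for real $w$. The bounds on imaginary parts therefore hold on any disc $D$ compactly contained in the upper half of the smaller disc.

Finally, $4\ddot\rho\le\rho+R$ at $w_*$. This gives $x\lesssim e^{\kappa\tau/q}$ for any $\kappa\in(\max(q,\frac12),1)$. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 2.* The moments of orders $0,1,2$ are identically $1,0,1$. Let $b$ be the next content and $y=b/\sqrt n$. By (2.3),
$$
m_k(n+1)=m_k(n)+\frac1n\Big(-\frac k2m_k(n)+\sum_{j=0}^{k-2}(j+1)y^jm_{k-2-j}(n)\Big)+\frac{\Pi}{n^2}.
$$
Here $\Pi$ is a linear combination, with bounded deterministic coefficients, of $m_k(n)$ and of terms $y^jm_i(n)$ with $i+j\le k-2$. Also,
$$
\mathbb E_ny^j=q\big(m_{j+2}(n)+2\zeta m_{j+1}(n)+\zeta^2m_j(n)\big).
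$$
For the shifted process, these coefficients change by $O(1/n)$.

For $k\ge3$, the leading drift is thus $n^{-1}(-a_km_k(n)+\Phi_k)$, where $a_k=k/2-(k-1)q>\frac12$. The polynomial $\Phi_k$ consists of terms $m_i(n)m_j(n)$ with $i,j<k$ and $k-2\le i+j\le k$, and its coefficients are $O(k)$.

Give a monomial in $m_3(n),m_4(n),\dots$ the weight equal to the sum of its indices. The expectations of the nonconstant monomials up to any fixed weight satisfy a closed recursion
$$
\mathbf e_{n+1}=\big(I+A/n+O(n^{-2})\big)\mathbf e_n+O(1/n).
$$
Order the monomials by increasing weight, and then by decreasing number of factors. Then $A$ is triangular with negative diagonal, so $\mathbf e_n$ is bounded. Hence each $m_k(n)$, and also $y$, is bounded in every $L^p$.

Define $m_k$ recursively by $a_km_k=\Phi_k$. By induction on $k$, the error $\epsilon_n=m_k(n)-m_k$ satisfies
$$
\epsilon_{n+1}=(1-a_k/n)\epsilon_n+n^{-1}\xi_{n+1}+O_{L^p}(n^{-3/2}),
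$$
with martingale differences $\xi_n$ bounded in $L^p$. Since $a_k>\frac12$, Burkholder's inequality gives $\|\epsilon_n\|_p=O(n^{-1/2})$.

Since $a_k\ge k(\frac12-q)$, induction gives $|m_k|\le B^{k-1}/k^2$ for all $k\ge1$, if $B$ is large. The $m_k$, being limits of moments, are therefore the moments of a compactly supported probability measure. Their recursion reads
$$
\frac k2m_k=\sum_{j=0}^{k-2}(j+1)m_{k-2-j}\int c^j\sigma(dc).
$$
The case $k=3$ gives $m_3$. Summing against $y^{-k-1}$ gives $-\frac12(yg)'=g\,\big(q-(q(y+\zeta)^2g)'\big)$ for large $|y|$. This is (4.1), which extends by analyticity. ∎

*Proof of Lemma 3.* (1) Suppose $N^*=n$, and let $m<n$ be the last safe time before $n$. At times $m<i<n$, we have $2\le d(\nu_i)<i^{1/5}$. In such a state, the first column grows with probability at most $Ci^{-3/5}$. It must do so at least $z_n-z_m+m^{1/5}-3$ times. For fixed large $m$, the exponential Markov inequality bounds the probability of this by
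$$
\exp\big(3+C(n^{2/5}-m^{2/5})-\zeta(\sqrt n-\sqrt m)-m^{1/5}\big)\le\exp(3-n^{1/5}).
$$
Summing over $m$ proves (1).

(2) Let $\Psi$ be the distribution function of the density $(1-|t|)_+$. For $a\ge0$, put
$$
B(\lambda,a)=\sum_{\square\in\lambda}\Psi(-c(\square)-a),\qquad f(c)=(a+c)_-^2 .
$$
The second difference of $f$ at $c$ is $2\Psi(-c-a)$. By (2.1), therefore, $2B(\lambda,a)=\sum f(x_i)-\sum f(y_i)$.

Let $H$ be multiplication by $a+c$ on $L^2(\mu_\lambda)$, with negative part $H_-\ge0$. Let $E$ be the projection onto the orthogonal complement of the constants. By Cramer's rule and (2.1), the compression $EHE$ has eigenvalues $a+y_i$ on the range of $E$. Since $EHE\ge-EH_-E$, eigenvalue monotonicity gives
$$
\sum f(y_i)\le\operatorname{tr}(EH_-E)^2=\sum f(x_i)-2\int f\,d\mu_\lambda+\Big(\int\sqrt f\,d\mu_\lambda\Big)^2 .
$$
By Cauchy–Schwarz,
$$
\Big(1-\tfrac12\mu_\lambda\big((-\infty,-a)\big)\Big)\int f\,d\mu_\lambda\le B(\lambda,a).\tag{B.1}
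$$

Take $n$ large, $a_n=z_n-n^{1/5}-2$, and $B_n=B(\lambda_n,a_n)$. Cantelli's inequality gives $\mu_{\lambda_n}((-\infty,-a_n))\le q+o(1)$. The next box adds at most $1$ to $B$, and contributes only if its content satisfies $c<1-a_n$. For such $c$, we have $Q_n(c)\le Cn^{2/5}+(a_n+c)_-^2$. By (B.1), the expected contribution is at most
$$
Cn^{-3/5}+\Big(\frac q{1-q/2}+o(1)\Big)\frac{B_n}n\le Cn^{-3/5}+\frac{B_n}{2n}.
$$

If $\lambda_n$ is not safe, then $\ell(\lambda_n)>a_n+2$. The integer translates of $\Psi'$ sum to $1$. The first column alone therefore makes $B(\lambda_n,a)$ decrease by $a_{n+1}-a_n$ as $a$ moves from $a_n$ to $a_{n+1}$. At unsafe times, consequently,
$$
\mathbb E_nB_{n+1}\le\Big(1+\frac1{2n}\Big)B_n-c_0n^{-1/2}
$$
for some $c_0>0$.

Divide by $\prod_{i\le n}(1+\frac1{2i})\asymp\sqrt n$, and stop at the first safe time from a large time $N$ onwards. Since $B_n\ge0$, this gives
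$$
\sum_{n\ge N}n^{-1}\,\mathbb P(\text{no safe time in }[N,n])<\infty .
$$
The probabilities decrease in $n$, so they tend to zero. As $N$ is arbitrary, (2) follows. ∎
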